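# The Limits of Pattern Selection in Symbolic Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

In symbolic pattern planning, the number of steps needed to find a plan, called the bound, depends on a sequence of actions chosen in advance, called the pattern. For a problem with $m$ actions, the best ordering of the actions can divide the bound of the rolled-up encoding by $m$. We determine how much of this gain a selection procedure can guarantee.

On linear numeric problems with sufficiently many actions, every deterministic procedure that always terminates sometimes returns the unique worst of the $m!$ orderings. It then needs bound $m$ where bound 1 suffices. On classical problems, unless the polynomial hierarchy collapses, the best approximation ratio for polynomial-time selection of an ordering is $(1-o(1))m$ deterministically and $(1/2+o(1))m$ with randomization. These are the ratios of an arbitrary ordering and of a random one. The numeric and the randomized lower bounds extend to patterns with repetitions, measured by the number of action variables.

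## Introduction

In planning as satisfiability (Kautz and Selman 1992), the existence of a plan with $n$ steps is expressed by a formula whose size grows with the bound $n$. Encodings therefore try to fit many actions into a step. The rolled-up encoding lets an action be repeated (Scala et al. 2016b), while the $R^2\exists$ encoding chains different actions along a fixed order (Bofill, Espasa, and Villaret 2017). Cardellini, Giunchiglia, and Maratea (2024) generalize both with the pattern encoding, and prove that it dominates them for suitable patterns. They compute the pattern from a relaxed planning graph (Scala et al. 2016a), and close by asking for better patterns.

Here we ask how much better patterns can be in the worst case. An optimal pattern can spell out a plan, so one expects it to be hard to compute. We prove that the guarantees obtained without looking at the problem are already essentially optimal. For problems with $m$ actions:

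1. On linear numeric problems with $m$ above an absolute constant, no terminating deterministic procedure for ordering the actions is guaranteed to save even one step over the rolled-up encoding, although $m-1$ of its $m$ steps can be saved. This needs no complexity assumption.
2. On classical problems, unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, no deterministic polynomial-time procedure always finds an ordering within a factor $m-m^\varepsilon$ of the best one. Every ordering is within a factor $m$.
3. On classical problems that some ordering solves with bound 1, unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time procedure guarantees at most $(1/2-\varepsilon)m^2$ action variables, even with probability $1/m$ and arbitrary patterns. A random ordering needs at most $m(m+1)/2$ on average.

We know of no earlier inapproximability result for pattern selection. The closest work concerns the approximation of NP witnesses in Hamming distance (Kumar and Sivakumar 1999; Sheldon and Young 2013). There, the hardness threshold for $N$-bit witnesses is $N/2+O(\sqrt{N\log N})$, just past random guessing. Our deterministic bounds reach the worst possible answer, exactly or asymptotically. We use techniques from the study of selective and membership comparable sets, and credit them where they appear.

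We first recall the encoding and give the upper bounds. We then treat numeric problems and classical problems, and discuss what the results mean for planners. A small example accompanies the constructions.

## Preliminaries

We use the formalism of Cardellini, Giunchiglia, and Maratea (2024). A *problem* $\Pi=\langle V_B,V_N,A,I,G\rangle$ has Boolean variables, numeric variables, actions, an initial state and goal formulas. Preconditions are sets of Boolean and linear conditions, and goal formulas are propositional combinations of such conditions. We always write $m=|A|$.

Throughout, every numeric effect is a *linear increment* $x\mathrel{+}=\psi$, where the linear expression $\psi$ contains no variable assigned by the same action. This restriction only strengthens the lower bounds. A problem is *simple numeric* if every such $\psi$ is constant. It is *classical* if $V_N=\emptyset$ and each goal formula is a single condition, as in STRIPS with negative conditions.

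An action is *eligible for rolling* if it has a numeric effect and does not falsify any of its Boolean preconditions. A sequence $b_1;\dots;b_r$ is a *skeleton* if $b_1^{k_1};\dots;b_r^{k_r}$ is a plan for some $k_i\ge1$, with $k_i=1$ whenever $b_i$ is not eligible for rolling. In a classical problem, the skeletons are the plans.

A *pattern* $\prec$ is a finite sequence of actions. If it contains every action exactly once, we call it an *ordering*. These are the simple and complete patterns on which the original paper focuses. The formula $\Pi^\prec_n$ has one action variable for each position of $\prec^n$, the concatenation of $n$ copies of $\prec$. The variable says how many times the action in that position is executed. Write $\alpha\sqsubseteq\beta$ if $\alpha$ is a subsequence of $\beta$, not necessarily contiguous. By the definition and correctness of the encoding,

$$\Pi^\prec_n\text{ is satisfiable}\iff \alpha\sqsubseteq{\prec^n}\text{ for some skeleton }\alpha. \tag{1}$$

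For a solvable problem, we denote by

1. $n(\Pi,\prec)$ the least $n$ for which $\Pi^\prec_n$ is satisfiable,
2. $n^*(\Pi)$ the minimum of $n(\Pi,\prec)$ over all orderings, and
3. $n^R(\Pi)$ the least bound for which the rolled-up encoding is satisfiable.

The problem is *one-step* if $n^*(\Pi)=1$. On classical problems, the rolled-up encoding is the standard encoding.

The bound can always be lowered by lengthening the pattern. We therefore compare arbitrary patterns by their *cost* $|{\prec}|\cdot n(\Pi,\prec)$, the number of action variables in the first satisfiable formula. Bound and cost are infinite if there is no such formula.

For a sequence $\alpha$, let $n(\alpha,\prec)$ be the least $n$ with $\alpha\sqsubseteq{\prec^n}$, or $\infty$ if there is none. Suppose that $\prec$ is an ordering and that $\alpha$ is nonempty and has no equal neighbours. Embedding $\alpha$ greedily gives

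$$n(\alpha,\prec)=1+\#\{i:\alpha_{i+1}\text{ precedes }\alpha_i\text{ in }\prec\}. \tag{2}$$

Let $U(m)$ be the least length of a sequence containing all permutations of $m$ symbols as subsequences. Kleitman and Kwiatkowski (1976) proved that $U(m)=(1-o(1))m^2$.

**Example.** Suppose that there are three actions and the only plan is $a_1;a_2;a_3$. This ordering needs bound 1, its reverse needs bound 3, and the other four need bound 2. The pattern $a_1;a_2;a_3;a_1;a_2;a_3;a_1$ contains all six permutations and has cost 7.

A *selector* is an algorithm that maps problems to patterns. It must terminate on every problem, solvable or not (with probability 1, if it is randomized). An *order selector* always returns an ordering.

Our assumptions for classical problems are $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$ and the weaker $\mathrm{NP}\ne\mathrm{RP}$. Both hold unless the polynomial hierarchy collapses (Yap 1983).

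## Limits of Pattern Selection

### Blind Selection

We start with what can be guaranteed from the names of the actions alone.

**Theorem 1.** *Let $\Pi$ be a solvable problem, let $\prec$ be an ordering, and let $\succ$ be its reverse.*

1. *$n^*(\Pi)\le n(\Pi,\prec)\le n^R(\Pi)\le m\,n^*(\Pi)$.*
2. *$n(\Pi,\prec)+n(\Pi,\succ)\le m\,n^*(\Pi)+1$. Hence a uniformly random ordering has expected bound at most $(m\,n^*(\Pi)+1)/2$.*
3. *If $\Pi$ is one-step, a shortest pattern containing all permutations of $A$ has cost $U(m)$.*

*Proof.* Let $\alpha$ be a shortest skeleton. We may assume that it is nonempty. By (1), $|\alpha|\le m\,n^*(\Pi)$. The rolled-up encoding can execute one element of $\alpha$ per step, so $n^R(\Pi)\le|\alpha|$. The inequality $n(\Pi,\prec)\le n^R(\Pi)$ is Theorem 2(4) of the original paper.

The skeleton $\alpha$ has no equal neighbours. Two copies of an action eligible for rolling could be merged, and any other action either cannot be repeated immediately or changes nothing when repeated. So (2) gives $n(\alpha,\prec)+n(\alpha,\succ)=|\alpha|+1$, which proves the second statement.

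A one-step problem has a skeleton without repetitions, so the third statement follows from (1). ∎

### Numeric Problems

Fix $m\ge2$. For distinct $i,j\in\{1,\dots,m\}$, take numeric variables $x_i$ and $z_{ij}$, initially 0, and Boolean variables $o_{ij}$, initially false. We identify $z_{ij}$ with $z_{ji}$. Action $a_i$ has no preconditions, and its effects are

$$x_i\mathrel{+}=1\qquad\text{and, for all }j\ne i,\qquad z_{ij}\mathrel{+}=x_j,\quad o_{ij}:=\top,\quad o_{ji}:=\bot .$$

All actions are eligible for rolling. After any sequence in which they all occur,

1. $x_i$ is the number of executions of $a_i$,
2. $z_{ij}=x_ix_j$, and
3. $o_{ij}$ is true exactly when the last $a_i$ comes after the last $a_j$.

For each permutation $\sigma$ of the actions, a conjunction $\mathrm{ord}(\sigma)$ over the $o_{ij}$ therefore says that the last occurrences come in the order $\sigma$.

Let $K=m!$, and list the permutations as $\sigma_1,\dots,\sigma_K$. Given propositional combinations $\theta_1,\dots,\theta_K$ of numeric conditions, take the goal

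$$\bigwedge_{i=1}^m x_i\ge1\ \wedge\ \bigvee_{k=1}^{K}\bigl(\theta_k\wedge\mathrm{ord}(\sigma_k)\bigr). \tag{3}$$

A *solution* of $\theta_k$ is a tuple of positive integers $x_1,\dots,x_m$ that satisfies it with $z_{ij}=x_ix_j$. If $\theta_k$ is the only one of these formulas with a solution, we say that the problem *hides* $\sigma_k$.

Suppose that $\Pi$ hides $\sigma$. Rolling each action as often as a solution prescribes shows that $\sigma$ is a skeleton. Conversely, in every plan the last occurrences come in the order $\sigma$, so every skeleton contains $\sigma$. Also, two distinct actions have contradictory effects, and cannot share a step of the rolled-up encoding. Thus

$$n(\Pi,\prec)=n(\sigma,\prec)\ \text{ for every pattern }\prec,\qquad n^*(\Pi)=1,\qquad n^R(\Pi)=m. \tag{4}$$

**Example (cont'd).** Let $m=3$, and let $\theta_k$ be $x_1=x_2=k\wedge 2z_{12}+7x_3=25$. Only $\theta_3$ has a solution. If $\sigma_3=a_1;a_2;a_3$, then $a_1^3;a_2^3;a_3$ is a plan, and the six orderings need the same bounds as before.

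**Theorem 2.** *There is a constant $m_0$ such that the following holds for every $m\ge m_0$. In each statement, $\Pi$ is a linear numeric problem with $m$ actions, $n^*(\Pi)=1$ and $n^R(\Pi)=m$.*

1. *Every deterministic order selector returns, on some $\Pi$, an ordering that needs bound $m$, while each of the other $m!-1$ orderings needs less.*
2. *Every deterministic selector returns, on some $\Pi$, a pattern of cost at least $U(m)$.*
3. *For every $\varepsilon>0$, every randomized order selector has, on some $\Pi$, expected bound at least $(m+1)/2-\varepsilon$.*

*Proof.* Number the programs by positive integers. The pairs $(e,k)$ of positive integers such that program $e$ on input $e$ halts with output $k$ form a computably enumerable set. By the Davis–Putnam–Robinson–Matiyasevich theorem (Matiyasevich 1970), there is a fixed integer polynomial $P(e,k,\bar u)$ that has a zero $\bar u$ in positive integers exactly for these pairs.

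Write $P=0$ as an equality of two nonzero polynomials with positive coefficients. Introduce an unknown for $e$, for $k$, for each constant, and for each intermediate sum and product. When an unknown must be squared, introduce a second copy of it. The result is a system of linear equations and equations $x_l=x_ix_j$ with $i\ne j$, in a fixed number $m_0$ of positive unknowns.

For $m\ge m_0$, let $\theta_k$ be this system for $(e,k)$, with $z_{ij}$ in place of $x_ix_j$. Let $\Pi_e$ be the problem with goal (3). It is computable from $e$. If program $e$ on input $e$ outputs $k\le K$, then $\Pi_e$ hides $\sigma_k$.

Say that a problem *defeats* a deterministic selector if it hides a permutation $\sigma$ that maximizes $n(\sigma,\prec)$, where $\prec$ is the pattern returned on that problem. Consider the following program. On input $e$, it runs the selector on $\Pi_e$, obtains $\prec$, and outputs a $k$ maximizing $n(\sigma_k,\prec)$. This program always halts. If $e$ is its own number, then $\Pi_e$ defeats the selector.

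A defeating problem proves the first two statements. If $\prec$ is an ordering, then by (2) the unique maximizer is its reverse, and (2) and (4) give statement 1. For an arbitrary pattern with $n=n(\Pi,\prec)$ finite, the sequence $\prec^n$ contains all permutations. Its length is then at least $U(m)$, which gives statement 2.

For statement 3, take $\varepsilon<1$ rational. The program now runs the selector on $\Pi_e$ with longer and longer coin sequences, until it has collected terminating runs of total probability at least $1-\varepsilon/m$. It outputs a $k$ maximizing the contribution of these runs to the expectation of $n(\sigma_k,\prec)$. For every ordering, the average of $n(\sigma_k,\prec)$ over $k$ is $(m+1)/2$. The chosen contribution is therefore at least $(1-\varepsilon/m)(m+1)/2\ge(m+1)/2-\varepsilon$. Again let $e$ be the number of the program. ∎

All three statements match Theorem 1. For polynomial-time selectors, the first two do not depend on undecidability. To show this, we use the standard tree-pruning argument for selective and membership comparable sets (Selman 1979; Ogihara 1995).

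Let $Y\subseteq\{0,1\}^s$, and call a string *live* if it is a prefix of a member of $Y$. For $K\ge 2$, a *$K$-pruner* receives $K$ strings of length at most $s$, none a prefix of another, and returns one of them. If exactly one is live, it must return a different one.

**Lemma 1.** *With at most $Ks$ calls to a $K$-pruner, and further work polynomial in $Ks$, one can compute fewer than $K$ strings that include a member of $Y$ whenever $Y\ne\emptyset$.*

*Proof.* Keep a list, initially containing only the empty string. While it contains a string shorter than $s$, replace a shortest string by its two one-bit extensions. Whenever the list reaches size $K$, delete the string returned by the pruner.

A live string always survives: if there are two, any deletion is harmless, and if there is only one, it is not deleted. When the first string of a given length is split, the list has fewer than $K$ members and no shorter string. So each length accounts for fewer than $K$ splits. ∎

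**Theorem 3.** *For every deterministic polynomial-time selector, statements 1 (if it is an order selector) and 2 of Theorem 2 hold*

1. *for every $m\ge3$, unless $\mathrm P=\mathrm{NP}$, and*
2. *for infinitely many $m$ with a simple numeric problem $\Pi$, unless $\mathrm{FPT}=\mathrm W[1]$.*

*Proof.* It suffices to find defeating problems. Suppose that, from strings $w_1,\dots,w_K$ with $K=m!$, we can build formulas $\theta_k$ that have a solution exactly when $w_k$ is live. If none of the resulting problems defeats the selector, we obtain a $K$-pruner: run the selector, and return a $w_k$ for which $n(\sigma_k,\prec)$ is largest.

For the first claim, recall that deciding whether $ax^2+by=c$ has a solution in positive integers is NP-complete, for positive $a,b,c$ given in binary (Manders and Adleman 1978). Let $s$ be the bit length of $c$, and let $Y$ consist of the $s$-bit values of $x$ in solutions. Let $\theta_k$ say that $x_1=x_2$, that $az_{12}+bx_3=c$, and that $x_1$ lies in the interval of numbers with prefix $w_k$. For fixed $m$, the number $K$ is constant, and membership in $Y$ is easy to test. So Lemma 1 decides the equation in polynomial time.

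For the second claim, delete the variables $z_{ij}$, which leaves a simple numeric problem. Take a graph on vertices $1,\dots,N$, padded with isolated vertices so that $N$ is a power of 2. Let $Y$ consist of the binary encodings of the $m$-tuples of pairwise adjacent vertices. A prefix restricts each coordinate to an interval. Let $\theta_k$ impose the intervals of $w_k$, and require for each $i<j$ that $x_i=u\wedge x_j=v$ for some adjacent $u,v$.

If the selector is defeated by such problems for only finitely many $m$, Lemma 1 decides $m$-Clique in time $(m!\,N)^{O(1)}$ for all other $m$. Exhaustive search handles the exceptions. Since Clique is W[1]-complete (Downey and Fellows 1995), we get $\mathrm{FPT}=\mathrm W[1]$. ∎

### Classical Problems: Deterministic Selection

For classical problems we let the number of actions grow polynomially with the size of a SAT instance, so we can no longer list all permutations. Instead, we hide the relative order of each pair of actions in two formulas. A small set of actions, used repeatedly, checks all the pairs.

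Let $\mathcal F_s$ be the set of 3-CNF formulas over $s$ given variables, regarded as sets of clauses. Take $M\ge2$, and a formula $\varphi_{ij}\in\mathcal F_s$ for each ordered pair of distinct $i,j\le M$. Put $h=\lceil2\log_2M\rceil$ and $T=2^h$, and give each ordered pair its own $h$-bit code $\langle i,j\rangle$. We identify bits with truth values.

The problem $\Pi(\varphi)$ has $m=M+2s+3h+1$ actions. They are the *chain actions* $c_1,\dots,c_M$, the actions $\mathtt{set}_{l,v}$ for $l\le s$, the actions $\mathtt{read}_{l,v}$ for $l\le h$, and the actions $\mathtt{inc}_l$ for $l\le h+1$, where $v\in\{0,1\}$. Its variables are all initially false, and are used as follows.

1. $\mathit{done}_i$: action $c_i$ requires it to be false and makes it true. Every non-chain action requires it to be true, and every $\mathtt{inc}$ action makes it false.
2. $\mathit{assigned}_l$: both actions $\mathtt{set}_{l,v}$ require it to be false and make it true. Every $\mathtt{inc}$ action requires it to be true and makes it false.
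3. A counter $y_1,\dots,y_{h+1}$: action $\mathtt{inc}_l$ requires $y_1,\dots,y_{l-1}$ to be true and $y_l$ to be false, and flips these $l$ bits. Action $\mathtt{read}_{l,v}$ requires $y_l=v$. The goal is $y_{h+1}=\top$.
4. $\mathit{wait}_{ij}$, for $i\ne j$: action $c_i$ requires it to be false and makes it true, and $c_j$ makes it false.
5. $\mathit{ok}_{ij,C}$, for each clause $C$ of $\varphi_{ij}$: every $\mathtt{inc}$ action requires it to be true, and $c_j$ makes it false. It is made true by $c_i$, by each $\mathtt{set}_{l,v}$ such that giving value $v$ to variable $l$ satisfies $C$, and by each $\mathtt{read}_{l,v}$ such that $v$ differs from bit $l$ of $\langle i,j\rangle$.

**Lemma 2.** *Let $\sigma$ be a permutation of the chain actions. Suppose that $\varphi_{ij}$ is satisfiable exactly when $c_i$ precedes $c_j$ in $\sigma$. Then $n^*(\Pi(\varphi))=T$, and every ordering that lists the chain actions in the reverse of $\sigma$ needs a bound greater than $(M-1)T$.*

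*Proof.* By items 1–3, every plan starts with $T$ rounds, one for each value of $y_1,\dots,y_h$. A round begins with a permutation of the chain actions. It continues with a complete assignment and possibly some $\mathtt{read}$ actions, and ends with an $\mathtt{inc}$ action. By item 4, any two chain actions alternate, so all rounds use the same permutation.

Suppose that $c_i$ precedes $c_j$ in that permutation, and consider the round with counter value $\langle i,j\rangle$. After the chain actions, all variables $\mathit{ok}_{ij,C}$ are false, and no executable $\mathtt{read}$ action makes them true. So the assignment of that round satisfies $\varphi_{ij}$. It follows that the permutation is $\sigma$, and every plan contains $\sigma^T$. This gives $n^*\ge T$ and, by (2), the claim about reversed orderings.

Conversely, in each round execute $\sigma$, an assignment, the $h$ executable $\mathtt{read}$ actions, and the appropriate $\mathtt{inc}$ action. The $\mathtt{read}$ actions make $\mathit{ok}_{ij,C}$ true for every pair whose code differs from the counter. Suppose that the counter equals $\langle i,j\rangle$. If $c_i$ comes after $c_j$, then $c_i$ has made these variables true. Otherwise, choose an assignment satisfying $\varphi_{ij}$. The result is a plan. Each round fits in one copy of an ordering that lists $\sigma$ and then the $\mathtt{set}$, $\mathtt{read}$ and $\mathtt{inc}$ actions. ∎

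**Example (cont'd).** Let $M=3$, and let exactly $\varphi_{12}$, $\varphi_{13}$ and $\varphi_{23}$ be satisfiable. Every plan runs through $c_1;c_2;c_3$ at least 16 times. The best ordering needs bound 16, and one that lists $c_3;c_2;c_1$ needs at least 33.

A selector that avoids the reversed order gets at least one of $\binom M2$ pairs right. We show that this weak guarantee already collapses the polynomial hierarchy.

Call an ordered pair of formulas of $\mathcal F_s$ *bad* if the first is unsatisfiable and the second is satisfiable. A *$j$-list* is a sequence of $j$ ordered pairs, and it is *bad* if all its pairs are bad. Its *variants* are obtained by swapping the members of any number of its pairs.

The next proof adapts the advice argument of Amir, Beigel, and Gasarch (2003); see also Ben Daniel (2026). Their theorem concerns algorithms that exclude one vector of answers to polynomially many membership queries. We give the version for pairs in full. Its last step is the tournament argument of Ko (1983), used nondeterministically as by Hemaspaandra et al. (1996).

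**Lemma 3.** *Let $k=k(s)\ge1$ be polynomially bounded. Suppose that, for all large $s$, a deterministic polynomial-time algorithm maps every $k$-list to a variant that is not bad. Then $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.*

*Proof.* Fix a large $s$. Call a set of $j$-lists *safe* if it contains no bad list and contains a variant of every $j$-list. The set $W_k$ of outputs of the algorithm is safe.

Given a safe set $W_j$ with $j\ge1$, say that a pair $e$ *covers* a $(j-1)$-list $t$ if $(t',e)\in W_j$ for some variant $t'$ of $t$. Start with the set $R$ of all $(j-1)$-lists, and with $Z_j=\emptyset$. While $R$ is nonempty and some bad pair covers at least a quarter of $R$, add that pair to $Z_j$ and remove from $R$ the lists it covers. There are $2^{\mathrm{poly}(s)}$ lists, so $Z_j$ has polynomial size.

If $R$ becomes empty, define

$$W_{j-1}=\{t:(t,e)\in W_j\text{ for some }e\in Z_j\}.$$

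This set contains a variant of every $(j-1)$-list. It contains no bad list, since appending a bad pair to one would give a bad member of $W_j$. So it is safe, and we continue with $j-1$.

No set of 0-lists is safe, because the empty list is bad. The process therefore stops at some $j\ge1$, with a nonempty set $R$ of which every bad pair covers less than a quarter. Given $Z_{j+1},\dots,Z_k$ as advice, membership in $W_j$ has a certificate checkable in polynomial time. It consists of one pair from each of these sets, and an input on which the algorithm outputs the extended list.

Draw $t_1,\dots,t_r$ independently and uniformly from $R$. By Hoeffding's inequality, a given bad pair covers at least $r/2$ of them with probability at most $\exp(-r/8)$. For a suitable polynomial $r$, a union bound yields a sample in which every bad pair covers fewer than $r/2$. Add this sample to the advice.

Write $\varphi\to\psi$ if $(\varphi,\psi)$ covers at least $r/2$ of the sample. This relation has three properties.

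1. Given the advice, $\varphi\to\psi$ has a certificate checkable in polynomial time.
2. If $\varphi$ is unsatisfiable and $\varphi\to\psi$, then $\psi$ is unsatisfiable, by the choice of the sample.
3. For all $\varphi,\psi$, possibly equal, $\varphi\to\psi$ or $\psi\to\varphi$. Indeed, since $W_j$ is safe, each $t_i$ is covered by $(\varphi,\psi)$ or by $(\psi,\varphi)$.

By property 3, every nonempty set of formulas has a member with arrows to at least half of the set. Repeated halving gives polynomially many unsatisfiable formulas such that every unsatisfiable formula receives an arrow from one of them. Add them to the advice.

By property 2, a formula is unsatisfiable exactly when it receives an arrow from one of these formulas. By property 1, unsatisfiability is then in $\mathrm{NP/poly}$, which is equivalent to the conclusion. ∎

**Theorem 4.** *Assume $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$, and let $0<\varepsilon<1$. For every deterministic polynomial-time order selector, there are solvable classical problems $\Pi$, with arbitrarily large $m$ and plans of length $O(m^3)$, on which the returned ordering $\prec$ satisfies*

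$$n(\Pi,\prec)>(m-m^\varepsilon)\,n^*(\Pi)\ge(1-m^{\varepsilon-1})\,n^R(\Pi).$$

*Proof.* The second inequality follows from Theorem 1. For the first, put $M=s^{\lceil2/\varepsilon\rceil}$ and $k=\binom M2$. For large $s$ we have $2s+3h+2\le s^2\le m^\varepsilon$, and so $M-1\ge m-m^\varepsilon$.

Index a given $k$-list as $((\varphi_{ij},\varphi_{ji}))_{i<j}$, and run the selector on $\Pi(\varphi)$. Output the variant that puts $\varphi_{ij}$ first exactly when $c_i$ precedes $c_j$ in the returned ordering $\prec$. This takes polynomial time. By Lemma 3, for infinitely many $s$ some output is bad.

For such an output, $\varphi_{ij}$ is satisfiable exactly when $c_j$ precedes $c_i$ in $\prec$. Lemma 2 then applies, with $\sigma$ the reverse of the order of the chain actions in $\prec$. It gives $n(\Pi,\prec)>(M-1)\,n^*(\Pi)$. The plan constructed there has length at most $Tm\le2m^3$. ∎

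Thus, on these problems, the selected ordering saves a vanishing fraction of the steps of the standard encoding, while the best ordering divides their number by almost $m$.

### Classical Problems: Randomized Selection

By Theorem 1, one coin flip essentially halves the ratio of Theorem 4. We now show that more randomness, polynomial computation and repeated actions give no further constant-factor gain.

We use Theorem 2 of Hunter (2021), in the following form. For every $\eta>0$ there is $c>0$ such that, for large $M$, a sequence of length at most $(1/2-\eta)M^2$ over $M$ symbols contains at most a fraction $\exp(-cM)$ of their permutations as subsequences.

Let $\varphi\in\mathcal F_s$. Let $w_1,\dots,w_K$ be bit strings of length at most $s$, none a prefix of another, and let $\sigma_1,\dots,\sigma_K$ be permutations of $M$ chain actions.

We first restrict $\varphi$ to the assignments extending some $w_k$. Consider each proper prefix $w$ of some $w_k$, and each bit $v$. If $wv$ is a prefix of none of the given strings, add a clause excluding the assignments that start with $wv$. This adds at most $Ks$ clauses.

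The planning problem has the chain actions and the actions $\mathtt{set}_{l,v}$, so $m=M+2s$. Its variables are initially false, and are used as follows.

1. $\mathit{assigned}_l$: both actions $\mathtt{set}_{l,v}$ require it to be false and make it true. Every chain action requires it to be true.
2. One variable for each clause: it is made true by the $\mathtt{set}$ actions satisfying the clause, and is required by the goal.
3. $\mathit{done}_c$, for each chain action $c$: action $c$ requires it to be false and makes it true. It is required by the goal.
4. One variable for each $k$ and each two consecutive actions $c;c'$ of $\sigma_k$: it is required by $c'$, and is made true by $c$ and by every $\mathtt{set}$ action contradicting $w_k$.

An assignment extending $w_k$ contradicts all the other strings. The plans therefore consist of the $\mathtt{set}$ actions of a model of $\varphi$ extending some $w_k$, followed by $\sigma_k$. In particular, the problem is one-step whenever it is solvable.

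**Theorem 5.** *Assume $\mathrm{NP}\ne\mathrm{RP}$, and let $0<\varepsilon<1/2$. For every randomized polynomial-time selector, there are one-step classical problems with arbitrarily large $m$ on which the returned pattern has cost at most $(1/2-\varepsilon)m^2$ with probability less than $1/m$.*

*Proof.* Suppose that the probability is at least $1/m$ on all one-step classical problems with large $m$. Given $\varphi\in\mathcal F_s$ with $s$ large, let $Y$ be its set of models. Put $M=s^2$, $K=M^5$ and $\ell=(1/2-\varepsilon)m^2$. Then $m\le2M$ and $\ell\le(1/2-\varepsilon/2)M^2$. We build a randomized $K$-pruner.

Given $w_1,\dots,w_K$, perform the following experiment. Draw $\sigma_1,\dots,\sigma_K$ independently and uniformly, and run the selector on the problem above. If it returns $\prec$, let $\alpha$ consist of $\lfloor\ell/|{\prec}|\rfloor$ copies of $\prec$ with the $\mathtt{set}$ actions deleted. If $\prec$ is empty, let $\alpha$ be empty. Define $F_k=\Pr[\sigma_k\sqsubseteq\alpha]$.

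If $w_k$ is the only live string, every plan contains $\sigma_k$. By (1), cost at most $\ell$ then implies $\sigma_k\sqsubseteq\alpha$, and so

$$F_k\ge\frac1m\ge\frac1{2M}. \tag{5}$$

Now fix any sequence of at most $\ell$ chain actions. By Hunter's theorem, it contains each $\sigma_k$ with probability at most $1/(8M)$. By Hoeffding's inequality, it contains more than $K/(4M)$ of them with probability at most $\exp(-M^3/32)$. There are at most $(M+1)^{M^2}$ such sequences. A union bound covers $\alpha$, however it depends on the permutations, and gives

$$\frac1K\sum_{k=1}^KF_k\le\frac1{4M}+(M+1)^{M^2}\exp(-M^3/32)\le\frac1{3M}. \tag{6}$$

Polynomially many repetitions of the experiment estimate all the $F_k$ within $1/(13M)$, with failure probability at most $1/(3Ks)$. Return a string with the smallest estimate. The gap between (5) and (6) is $1/(6M)$, so accurate estimates never select the only live string.

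With probability at least $2/3$, all the calls made in Lemma 1 are correct. Testing the resulting strings then finds a model of $\varphi$ if there is one, and never accepts an unsatisfiable formula. Hence $\mathrm{NP}=\mathrm{RP}$. ∎

The cost of an ordering is $m$ times its bound. On these problems an order selector therefore has expected bound at least $(1-1/m)(1/2-\varepsilon)m$, against the upper bound $(m+1)/2$ of Theorem 1.

## Consequences for Planners

The pattern encoding dominates the $R^2\exists$ encoding with the same ordering. Our lower bounds on the bound needed by a selected ordering therefore hold for that encoding as well.

The lower bounds on cost also cover a planner that appends a new nonempty pattern whenever the current formula is unsatisfiable, and learns nothing else from the solver. For a cost threshold $\ell$, simulate the planner by always answering "unsatisfiable", and return the first $\lfloor\ell\rfloor$ actions it produces. This is a selector, and it runs in polynomial time if the patterns are generated in polynomial time. Its cost is at most $\ell$ whenever the planner succeeds with at most $\ell$ action variables.

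Other procedures interleave pattern construction with search (Cardellini and Giunchiglia 2025). These need not run in polynomial time, and Theorems 3–5 then do not limit them. Our results give a worst-case reason for this design: under the stated assumptions, polynomial preprocessing cannot improve the leading term of the guarantees in Theorem 1. They do not limit what a selector can gain on particular benchmark domains.

## Conclusions

Unless the polynomial hierarchy collapses, efficient selection of an ordering has asymptotic approximation ratio $m$ without randomness and $m/2$ with it, already on classical problems. On one-step linear numeric problems with sufficiently many actions, the blind guarantees $m$, $(m+1)/2$ and $U(m)$ are exactly optimal among terminating selectors, with no complexity assumption.

Theorem 4 concerns orderings, and uses problems whose optimal bound grows with $m$. We leave open whether deterministic selection on classical problems is equally hard for one-step problems, or when patterns may repeat actions. In both cases, Theorems 1 and 5 determine the answer up to a factor $2+o(1)$, assuming $\mathrm{NP}\ne\mathrm{RP}$.
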